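# LIMIT CYCLES OF WINNER-TAKE-ALL STEREO NETWORKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Marroquin's winner-take-all stereo network is synchronous and has symmetric connections, so one expects its limit cycles to have length two. We show that this holds for two disparities and fails for three, because the network keeps all tied winners. With binary n × n images and disparities −1, 0, 1, it simulates any nearest-neighbour cellular automaton, its longest cycle has length $2^{\Theta(n^2)}$, and deciding whether it converges is PSPACE-complete.

Long cycles are also typical. With these disparities and any fixed positive amount of noise, the period on a random dot stereogram is at least $2^{n^\gamma}$, for some γ > 0, with probability tending to one. Without noise, a wide and long enough occluded strip has the same effect, provided that the disparities (at least three) are widely spaced, or that they cover a wide range and there are enough grey levels. Dividing each vote among the tied winners restores period at most two.

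## 1. Introduction.

Marroquin [M1] proposed to replace the threshold units of the Marr–Poggio stereo algorithm [MP1] by winner-take-all units. He proved fast convergence under a condition on the false matches near region boundaries, and remarked that limit cycles may appear when it fails. We ask how long these cycles can be.

The natural guess is two. This is the answer for synchronous threshold networks with symmetric weights [GO1], for plurality rules with a fixed order for breaking ties [PS1], and for rules given by a subgradient of a convex function [PT1], [G1]. For the synchronous majority rule on the square lattice, even P-completeness of prediction is recent [MR1].

The universality and PSPACE-hardness results that we know for majority networks give up either synchrony [GMST1] or symmetry [GMPT1], [CLPT1]. Other universal rules on undirected graphs are not monotone in the votes they receive [CCDM1].

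Marroquin's network is synchronous and symmetric, its connections between sites are excitatory, and its initial state is dictated by the images. However, when several disparities tie, all of them stay on, each with a full vote. We will show that this is enough for universality, and that the resulting long cycles occur in random dot stereograms as well as in designed ones. Section 3 treats the cases in which the guess is right, sections 4 and 5 build circuits out of ties, and section 6 contains the main results.

## 2. The Problem.

Let Ω be an n × n square of sites, $N_x$ the eight neighbours of x, and Q a finite set of integer disparities. Two images L and R define the *list* of each site:

$$\Lambda_x=\{d\in Q: R(x_1+d,x_2)=L(x_1,x_2)\}.$$

The state of x is a set $S_x(t)\subseteq\Lambda_x$. It starts at $S_x(0)=\Lambda_x$ and evolves by:

$$h_{x,d}(t)=|\{y\in N_x: d\in S_y(t)\}|,$$

$$S_x(t+1)=\{d\in\Lambda_x:\ h_{x,d}(t)=\max_{d'\in\Lambda_x}h_{x,d'}(t)\}.\tag{1}$$

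This is algorithm (17) of [M1], whose constant α > 8 serves to confine the competition to the list.

The *period* is the length of the cycle eventually reached, and the *transient* is the time taken to reach it. The network *converges* if its period is one. The period of a site is the least eventual period of $S_x(t)$.

**Remarks:**

(i) We take $x\notin N_x$, in agreement with the count $|N_x|=8$ used in [M1].

(ii) Sites outside Ω may be ignored or, as in [M1], frozen in their initial state. Our results hold either way.

## 3. Networks with Short Cycles.

Let $v_x(t)\in\mathbb R^Q$ be the uniform probability vector on $S_x(t)$, or zero if this set is empty. The *divided vote* network is obtained by using $h_x(t)=\sum_{y\in N_x}v_y(t)$ in (1). The next result adapts the energy argument of [GO1], [PT1], and we include it for comparison.

**Theorem 1:** For fixed Q, the divided vote network has period at most two and transient $O(n^2)$. If |Q| = 2, the same holds for (1).

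**Proof:**

Put $E(t)=\sum_x v_x(t+1)\cdot h_x(t)$, including any frozen border in the sum. By the symmetry of the neighbourhoods,

$$E(t+1)-E(t)=\sum_x\,[v_x(t+2)-v_x(t)]\cdot h_x(t+1).$$

Let s = |Q|. The term of x vanishes if $S_x(t)\subseteq S_x(t+2)$. Otherwise it is at least $1/(s\cdot s!)$, since the entries of h are multiples of 1/s!. Hence, with $\eta=1/(s(s+1)s!)$, the quantity

$$E(t)+\eta\sum_x\big(|S_x(t)|+|S_x(t+1)|\big)$$

increases by at least η whenever $S(t+2)\ne S(t)$. It is non-negative and $O(n^2)$, which proves the first claim.

If |Q| = 2, a neighbour holding both disparities contributes equally to both under either rule, so the two networks have the same trajectories. ■

## 4. Ties as Gates.

Fix three disparities a, b, c, in the cyclic order a → b → c → a. We describe lists by seven symbols: a dot for the empty list, the letters a, b, c for singletons, and

$$A=\{a,b\},\qquad B=\{b,c\},\qquad C=\{c,a\}.$$

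We will need the following definitions:

1. A site bearing a capital is a *gate*. Its *base* is the corresponding small letter, and its *output* is the next letter. It is *on* when its output belongs to its state.

2. The *excess* e(x) of a gate is the number of neighbours bearing its base as a small letter, minus the number bearing the next letter, small or capital. For an A gate, e = #a − #b − #B.

3. A *word* consists of one symbol from {c, A}, then any number from {a, B}, then one from {b, C}.

4. A *pattern* is a rectangular array whose rows are made of words and dots, with no gate on its border, and in which all excesses are non-negative.

Neighbouring sites share pixels of R, so their lists cannot be chosen freely. Words are designed to respect this restriction.

**Lemma 1:** If Q = {−1, 0, 1} and (a, b, c) = (0, −1, 1), every pattern is the array of lists of a binary stereogram.

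**Proof:**

In each row, let R change colour between two consecutive sites exactly when they belong to the same word. Consider the three right pixels seen from a site. At a dot they are equal, and a suitable value of L gives the empty list.

At the first, a middle, or the last symbol of a word, the pixel that differs from the other two is the one at disparity 1, 0, or −1 respectively. The two values of L then give the lists c or A, a or B, and b or C respectively. ■

**Lemma 2:** Suppose that a pattern occurs anywhere in a stereogram. Then its sites with small letters never change, and its gates always hold their bases. After an update, a gate x is on if and only if:

(i) e(x) = 0;

(ii) all its neighbours bearing the preceding capital were off;

(iii) all its neighbours bearing the same capital were on.

This holds for any order of updating.

**Proof:**

The claim about small letters is clear. Suppose that all gates hold their bases, as they do initially, and consider a B gate. Then

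$$h_b=\#b+\#B+\#(A\text{ on}),\qquad h_c=\#c+\#C+\#(B\text{ on}),$$

and therefore

$$h_b-h_c=e(x)+\#(A\text{ on})+\#(B\text{ off})\ \ge 0.$$

So b wins, and c ties with it exactly when the three terms vanish. The other capitals are symmetric. ■

Thus a gate of excess zero, with no neighbour of its own kind, computes the NOR of its predecessors in the order A → B → C → A. No signal travels backwards, since a gate affects its predecessors only through its base, which is constant.

A *fuse* is an induced path of B gates, none adjacent to an A gate or to a B gate outside the path, in which the first has positive excess and the others have excess zero. By Lemma 2 and induction, its i-th gate is on exactly at the times t < i.

**Example:** Consider the pattern:

```
c a a b . . .
. . A B b . .
. . c C . . .
. . c a B B b
. . c b . . .
```

The two lower B gates form a fuse, starting at the right, and all gates but its first have excess zero. The other three gates form a ring of inverters, with states (A, B, C) = 111 and 000 at times 0 and 1. The fuse holds C off at time 2, and is off from then on. The ring then runs through

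$$110,\ 100,\ 101,\ 001,\ 011,\ 010,\ 110,\ \dots$$

with period six.

No order of updating reaches a fixed point here. At a fixed point the fuse would be off, and each of the three gates would be the negation of the preceding one.

**Remark:** Fuses are needed because we cannot choose the initial state. Without adjacent equal capitals, the rule of Lemma 2 reverses order. Its square is then monotone, and starting from all gates on it reaches a fixed point.

## 5. Circuits.

### 5.1 Diagrams.

A *diagram* is a finite directed graph, with parallel edges allowed, in which the in- and out-degrees of each vertex are (1,1), (1,2), (2,1), (1,0) or (0,1). Vertices of the last kind are *timers*. Each edge has a *length* ℓ, which is a multiple of three, and each timer has an integer *duration* T.

A pattern *realizes* the diagram if its gates, and the adjacencies between them, are exactly the following:

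a) An A gate for each vertex.

b) For each edge, a chain B, C, A, …, B, C of ℓ − 1 gates from its tail to its head.

c) For each timer, a fuse of T − 2 gates, joined at its last gate to the timer through one C gate.

All excesses must be zero, except at the first gate of each fuse.

Write u(t) = 1 if gate u is on, and 0 otherwise. Put $u^{[\ell]}(t)=u(t-\ell)$ for even ℓ, and $u^{[\ell]}(t)=\neg u(t-\ell)$ for odd ℓ. By Lemma 2, a vertex v which is not a timer satisfies

$$v(t)=\bigwedge_{u\to v}u^{[\ell]}(t)\tag{2}$$

once t is at least the length of each incoming edge. For t ≥ 2, a timer is on if and only if t < T.

We say that a graph has a *(p, q, λ) drawing* if it is drawn without crossings along the lines of a p × q grid, with each edge using at most λ grid steps.

**Lemma 3:** For every λ and every sufficiently large m, there is a constant K with the following property. Any diagram with a (p, q, λ) drawing, whose lengths and durations lie in [m/2, 20m], is realized by a pattern of at most Kp columns and Kq rows. The pattern can be found in polynomial time.

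The proof assembles ten explicit tiles, and is given in appendix A.

### 5.2 Pulses.

A *circuit* is a finite directed graph whose nodes have at most two inputs, at most two outputs, and at most three edges in all. Each node holds a bit, and all nodes are updated together. The new value is 0 for a node without inputs, u for a node with one input, and either u ∨ v or u ∧ ¬v for a node with two.

**Lemma 4:** For every λ there are constants K and M such that any circuit with a (p, q, λ) drawing, and any initial bits, is simulated by a pattern of at most Kp columns and Kq rows, in the following sense. Put

$$J_j=[(j+3)M,\ (j+3)M+6),\qquad j\ge0.$$

To each node corresponds a gate z such that, for t ≥ 2M, z(t) = 1 if and only if $t\in J_j$ for a step j at which the node holds 1. The pattern converges if and only if the circuit reaches the all-zero state.

**Proof:**

Let m be a large multiple of 6, and put M = 6m. We replace each node by a small diagram, written in the notation of (2). The letters u, v now denote the gates z of its inputs.

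First we form a vertex g. For a node without inputs, g is a timer of duration m. In the other three cases it is, respectively,

$$g=u^{[3m]},\qquad g=\big(u^{[m+3]}\wedge v^{[m+3]}\big)^{[2m-3]},$$

$$g=u^{[3m]}\wedge\big(w^{[m-3]}\wedge w^{[m+3]}\big)^{[m]},\quad\text{where } w=v^{[m]}.$$

Then we put

$$z=\Big(\big(g^{[m+3]}\wedge f_1^{[m+3]}\big)^{[m-3]}\wedge f_2^{[m+3]}\Big)^{[m]}.$$

Here $f_1$ is a timer of duration 15m + 6. The timer $f_2$ has duration 16m − 3 if the initial bit is 1, and 16m + 3 if it is 0.

These diagrams are planar, with their inputs in either order. After refining the grid by a fixed factor, Lemma 3 applies to their union.

For t ≥ 2M, equation (2) gives

$$z(t)=\big(g(t-3m)\vee f_1(t-3m)\big)\wedge\neg f_2(t-2m-3).$$

So z is 0 on [2M, 3M), and equals the initial bit on $J_0$. For t ≥ 3M + 6 it equals g(t − 3m). With τ = t − M, this is, in the four cases,

$$0,\qquad u(\tau),\qquad u(\tau)\vee v(\tau),\qquad u(\tau)\wedge\neg v(\tau-3)\wedge\neg v(\tau+3).$$

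All these arguments are at least 2M. If $\tau\in J_j$, exactly one of τ ± 3 lies in $J_j$, and the other lies in none of the intervals. The claim about z follows by induction on t.

If the circuit never vanishes, some z is on during each $J_j$ and off just afterwards, so the pattern does not converge. If it vanishes, every z is eventually 0. Every cycle of the diagram passes through some z, so all gates then become constant. ■

## 6. Long Cycles.

By an *automaton* we mean a rule that updates each cell of a p × q array from its own state and those of its four nearest neighbours. The set of states is finite and contains a state 0. Cells outside the array count as 0, and five zeros produce 0.

**Theorem 2:** Let Q = {−1, 0, 1}. For every automaton there are constants K, $t_0$ and D with the following property. From any initial configuration of a p × q array, one can compute in polynomial time a pattern, and hence a binary stereogram, of at most Kp columns and Kq rows, such that:

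(i) The configuration at step j can be read from a fixed set of gates at time $t_0+jD$.

(ii) The network converges if and only if the automaton reaches the all-zero configuration.

**Proof:**

Encode the states by strings of bits, with 0 encoded by zeros, and keep the bits in copying nodes. Each new bit is a Boolean function that vanishes at zero. It is therefore a disjunction of conjunctions, each containing a positive literal. Since u ∧ v = u ∧ ¬(u ∧ ¬v), it is computed by an acyclic circuit of our kind, with further copying nodes for fan-out. Repeat this circuit periodically over the plane, and draw it periodically on a grid, allowing crossings.

We remove the crossings by the standard device of three exclusive-ors (see [Mc1]). Two inputs u, v are exchanged by forming w = u ⊕ v, and then u ⊕ w and w ⊕ v. Each exclusive-or is the planar circuit

$$(y\wedge\neg u)\vee(y\wedge\neg v),\qquad y=u\vee v.$$

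Pad this device with copying nodes so that all paths through it have the same length. Started from zero, it behaves as two independent delay lines, whatever its inputs.

Next, counting these delays, pad the edges of the original circuit so that every path from a state node to the next state node takes the same number $D_0$ of steps. Cut out p × q cells, and give each severed edge a new endpoint. Load the state nodes with the initial configuration and all other nodes with 0.

The state nodes then hold the j-th configuration at step $jD_0$, and hold 0 at all other steps. The whole circuit eventually vanishes if and only if the automaton does. Lemmas 4 and 1 complete the proof, with $t_0=3M$ and $D=MD_0$. ■

### 6.1 The Worst Case.

A Turing machine confined to ν tape cells is an automaton. We lay the tape along a serpentine through the array, and store in each state the directions of the adjacent tape cells. All these states are different from 0. We will use two fixed machines:

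a) The *counter* holds integers $0\le i<r<2^\nu$ on two tracks. In each round, consisting of a fixed number of complete sweeps, it replaces i by i + 1 mod r.

b) The *countdown* counts from $2^\nu-1$ to zero, and then sets every cell to state 0.

The period P of the counter's pattern is a multiple of r. Indeed, if a round takes ρ steps, the pattern repeats after PρD iterations, so by Theorem 2(i) the value of i repeats after P rounds. If r is prime, it also divides the period of some single site, because P is the least common multiple of the periods of the sites.

The countdown's pattern converges, but not before time $2^\nu-1$.

**Corollary 1:** Consider binary n × n stereograms with Q = {−1, 0, 1}.

(i) The largest period is $2^{\Theta(n^2)}$. So is the largest transient among stereograms on which the network converges.

(ii) Deciding whether the network converges is PSPACE-complete.

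**Proof:**

There are at most $2^{3n^2}$ states. This gives the upper bounds, and a decision procedure in polynomial space.

For the lower bounds, take $\nu=\lfloor n/K\rfloor^2$, and use the countdown and the counter with $r=2^\nu-1$. Fill the rest of the square with dots.

For hardness, fix a machine that decides a PSPACE-complete language within the cells of its input; such a machine exists by padding. Let it set every cell to 0 when it accepts, and remain idle when it rejects. Then apply Theorem 2(ii). ■

Since Lemma 2 involves only the lists, Corollary 1 holds for every fixed Q with |Q| ≥ 3 if arbitrary lists are allowed as input.

### 6.2 Random Dot Stereograms.

Let the pixels of R be independent, with a fixed law that gives positive probability to each of G ≥ 2 grey levels. Fix any disparity map d(x). Independently for each x, let L(x) be a fresh dot of the same law with probability $\varepsilon_x$, and let $L(x)=R(x_1+d(x),x_2)$ otherwise. Noise corresponds to a constant $\varepsilon_x>0$, and occlusion to $\varepsilon_x=1$.

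**Theorem 3:** There is an absolute constant W with the following property. Fix Q, the law of the dots, and ε, δ > 0. Suppose that one of these conditions holds:

a) Q = {−1, 0, 1}.

b) |Q| ≥ 3, and any two elements of Q differ by at least W.

c) G > W, and Q contains three elements that differ pairwise by at least W.

Suppose also that $\varepsilon_x\ge\varepsilon$ on a rectangle in Ω with W columns and at least δn rows. Then there is γ > 0 such that, with probability tending to one as n → ∞:

(i) The period is divisible by every positive integer up to $n^\gamma$, and is at least $2^{n^\gamma}$.

(ii) The transient, and the period of some single site, are at least $n^\gamma$.

(iii) No order of asynchronous updating reaches a fixed point.

**Proof:**

Let W ≥ 7 be at least the constant K of Theorem 2 for both machines, and put $\nu=\lceil\gamma\log_2n\rceil+2$. Lay the tape in a single column. Consider the patterns of the counters with $1\le r<2^\nu$, of the countdown, and of the example in section 4. There are at most $2^\nu+1$ of them, and each fits in W columns and Wν rows.

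Each pattern can be produced by prescribing at most $(1+|Q|)W^2\nu$ pixels. In case a), this is Lemma 1. In the other cases, take for a, b, c three elements of Q that differ pairwise by at least W.

In case b), the pixels $(x_1+d,x_2)$, for x in the pattern and d ∈ Q, are all distinct. Put L = 0 on the pattern, and give such a pixel of R the value 0 if d is to be in $\Lambda_x$, and 1 otherwise.

In case c), give L the values 1, …, W in successive columns. Put $R(x_1+d,x_2)=L(x)$ whenever d is to be in $\Lambda_x$; these pixels are distinct. Give the value 0 to all other right pixels seen from the pattern.

Let μ be the smallest probability of a grey level, and divide the rectangle into bands of Wν rows. A given pattern occurs in a given band with probability at least

$$(\varepsilon\mu)^{(1+|Q|)W^2\nu}\ \ge\ n^{-1/2},$$

if γ is small enough and n is large. Different rows are independent. So the probability that some pattern occurs in no band is at most

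$$(2^\nu+1)\exp\big(-n^{-1/2}\lfloor\delta n/(W\nu)\rfloor\big),$$

which tends to zero.

Suppose that all the patterns occur. By Lemma 2, each evolves independently of its surroundings. Hence every $r<2^\nu$ divides the period, and $2^\nu\ge4n^\gamma$. Since $\mathrm{lcm}(1,\dots,k)\ge2^k$ for k ≥ 7 [N1], we get (i). The countdown, together with a counter whose r is a prime between $2^{\nu-1}$ and $2^\nu$, gives (ii). The example gives (iii). ■

**Remarks:**

1. Case a) covers any scene with any fixed positive amount of noise. Since the period is at most $2^{3n^2}$, its double logarithm is then of order log n.

2. Cases b) and c) need no noise. A square of side proportional to n, floating at least W disparity units in front of a background, produces the required occluded strip. The convergence proof in [M1] treats occluded regions as containing only isolated matches, which is the assumption that fails here.

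3. Symmetric threshold networks converge under asynchronous operation, because they have an energy function [H1]. By (iii), network (1) has no function that decreases at every asynchronous change of state.

4. We have not optimized W or γ, and the patterns are rare. Theorem 3 is asymptotic, and is compatible with the fast convergence observed in [M1] on small images.

## 7. Conclusions.

The behaviour of the winner-take-all network depends on how tied winners are counted. If they share one vote, or if there are only two disparities, it reaches a cycle of length at most two in $O(n^2)$ iterations. If each keeps a full vote, three disparities suffice to transmit signals in one direction over symmetric connections. The network is then universal, and under the conditions of Theorem 3 its cycles on random input are longer than any power of n.

We have not settled the case of binary images with more than three consecutive disparities, where the additional false matches interfere with our gates. Nor do we know how long the cycles can be along a noise-free depth edge that occludes nothing.

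## Appendix A: The Tiles.

We use the following tiles, and their reflections in a horizontal line. These reflections preserve words and excesses.

```
Straight    Left         Right          Sink
. A a b     . . A a b    . . A a b .    . A a b
. c B b     . . c B b    c a B b . .    . c b .
c C . .     . c C . .    c b c C c b
. A a b     . A a b .    . . . A a b

Turn-right               Turn-left
. A a b . . . A a b      . . A a b . . A a b
. c B b . c C . . .      c C . . . c a B b .
c b c C A B b . . .      c a B b . A C c b .
. . . c a a b . . .      . . A a B a b c b .
                         . . c C c b . . . .
                         . . . . . . . . . .

Odd                      Fork
. A a b . . . . . .      . . . A a b . . .
. c B b . . . . . .      . . . c B b . . .
c b c C A B b c a b      . . c C . . . . .
. . . c a a C A a b      c b . A a b . . .
. . . . . . . c B b      c a B a B b . . .
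. . . . . . c C . .      c C . . c C . . .
. . . . . . . A a b      . . A a b . A a b

Merge                    Fuse
. A a b . . A a b        . . . . . . . .
. c B b c a B b .        c a a B B B B b
c a a C c C c b .        c a B a a a a b
. . . . A a b . .        c a a B b . . .
                         . c b c C . . .
                         . . . . . A a b
```

### A.1 Verification.

The A gates in the top and bottom rows are *ports*. Signals enter at the top and leave at the bottom, except in the two turns. In Turn-right they go from the left port to the right one, and in Turn-left the other way.

Every row consists of words and dots, and every gate other than a port has all its neighbours inside its tile. For these gates the two counts that define the excess agree. Their common values, in the order followed by the signal, are:

| Tile | Counts |
|---|---|
| Straight, Left, Right | 2, 2 |
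| Turn-right | 3, 2, 2, 2, 1 |
| Turn-left | 2, 3, 2, 2, 2, 2, 1, 2 |
| Odd | 3, 2, 2, 1, 2, 2, 2, 2 |
| Fork | 2, 2, 2; left branch 1, 2; right branch 2, 1 |
| Merge | left branch 2, 2; right branch 2, 3 |
| Fuse (last B, then C) | 2, 1 |

In Fuse, the first B touches the right margin and has positive excess. The intermediate ones see only a, B and dots, so their excess is zero. We may therefore enlarge the block of rows `c a … a b` upwards and to the right, and lengthen the induced path inside it, as long as the last two gates stay in place and the same conditions hold.

Tiles are placed on a background of dots, and are joined by identifying an output port with an input port. They overlap only in port rows, where they agree.

The excess of a port receives +1 from its own row. It receives −1 from the tile that the signal enters, where its neighbours read `. c B`, `a B b` or `. c b`. It receives 0 from the tile that the signal leaves, where its neighbours are only C, c and dots. So ports have excess zero too.

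### A.2 Proof of Lemma 3.

*Step 1: The shape of the edges.* The unit square about a grid point can contain only finitely many different pictures. Redraw each of them, keeping the points where edges meet its sides, so that the edges are polygonal and have no horizontal segments. At a vertex of degree two or three, let the incoming edges arrive on one side (above or below) and the outgoing ones leave on the other.

Stretch the drawing vertically until every segment is vertical or has slope at least 6 in absolute value. Then magnify it by a large factor k. The segments now have length of order k. Those without a common endpoint are a distance of order at least k apart, and those with one form an angle bounded away from zero.

*Step 2: Laying the tiles.* Place a Straight, Fork, Merge, Sink or Fuse tile at each vertex, according to its degrees. Place a turn at each point where an edge reverses its vertical direction. Put all ports in rows divisible by three.

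The tiles Straight, Left and Right advance three rows and move by 0, −1 and 1 columns. A chain of them can therefore follow our steep lines within a bounded distance, and end at a prescribed port.

Two ports on the same side of a tile are at least four columns apart. To separate their chains, keep the right one vertical and let the left one diverge to the left for a bounded number of tiles. Measured from their ports, these tiles reach one column to the left and two columns to the right respectively, so they do not overlap. The chains then run parallel to their segments, and the bounded offsets are corrected near the midpoints.

This realizes the diagram with edges of length O(λk).

*Step 3: Adjusting the lengths.* Every edge crosses an otherwise empty box whose side is of order k. Inside it, insert a serpentine of order k bends, made of Turn-right tiles and their reflections joined by Straight tiles. The horizontal displacement is recovered with the tiles Left, Right and Straight, which all have length three.

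Deepening a bend by three rows adds 6 to the length, and each bend can be deepened a number of times of order k. Using Odd, which takes nine steps in six rows, in place of two ordinary tiles adds 3. So we obtain every multiple of three between $C_1\lambda k$ and $c_1k^2$, for absolute constants $C_1,c_1>0$.

Each timer likewise has room for a block whose side is of order k. Lay its fuse there as a serpentine, ending in a horizontal run to the right margin. Deepening a bend adds two gates, and moving the margin adds one. This gives every duration in a range of the same form.

Finally, take $k=\lceil m^{2/3}\rceil$. For large m, both ranges contain [m/2, 20m]. The pattern has O(kp) columns and O(kq) rows, and each step of the construction takes polynomial time. ■
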